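# Co-emission from a shared seed: polynomial-time correlated sampling of hidden Markov models

Claude

*Autonomous unpublished manuscript*

### Abstract

The co-emission probability of two hidden Markov models is the probability that independent runs generate the same sequence. We study what can be achieved when the runs share their random numbers but neither sees the other model. If the models are at total variation distance $d$, the best general guarantee is $(1-d)/(1+d)$, and the standard methods attaining it take time exponential in the sequence length $L$.

We give an algorithm that generates the first $L$ symbols of a hidden Markov model with exactly the right distribution and attains this guarantee up to any fixed additive error. Its expected running time is polynomial in $L$ and in a common bound on the size of the models, and the degree does not depend on the error. No assumption is made on the architecture, the mixing time or the smallest probability. As a consequence, for any fixed accuracy, each model in a library of $m$ models can be reduced separately, in polynomial time, to $O(\log m)$ bits from which all pairwise total variation distances can be estimated.

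### Introduction

Hidden Markov models are a standard description of sequence families, and large libraries of them are in use. To compare families through their models, Lyngsø, Pedersen and Nielsen (1999) introduced the co-emission probability $\sum_x P(x)Q(x)$ and derived two metrics from it. A related score underlies profile comparison in homology detection (Söding 2005).

They also observed a defect. Co-emission rewards concentration as well as similarity, so a model usually does not maximise its co-emission probability with itself. Normalising to an angle does not remove the dependence on concentration. Let two models generate $L$ fair bits with probability $0.99$, and otherwise generate $0^L$ and $1^L$ respectively. No event distinguishes them by more than $0.01$, yet their angle tends to $\pi/2$.

The total variation distance $d$ has no such defect. It is hard to compute exactly (Lyngsø & Pedersen 2002; Kiefer 2018). For sequences of bounded length it can be approximated additively (Kiefer 2018) and even multiplicatively (Bhattacharyya *et al.* 2026). These algorithms work on both models together, so a library must be compared one pair at a time.

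Co-emission and total variation become closely related once the runs share a random seed. Each run can then keep its own distribution while the two agree with probability at least $(1-d)/(1+d)$. This is known as correlated sampling, or weighted MinHash (Broder 1997; Kleinberg & Tardos 2002; Holenstein 2009), and the bound is optimal in the worst case (Bavarian *et al.* 2020). The methods treat every sequence as a separate outcome and so take exponential time.

The efficient alternative is to couple one symbol at a time, as is done for language models (Daliri, Musco, & Suresh 2024). This can fail completely. A sequence of $L$ fair bits and a sequence of $L$ independent bits with bias $L^{-3/4}$ are at distance $O(L^{-1/4})$. Coupling each position separately makes them agree with probability at most $(1-L^{-3/4})^L$, which tends to zero.

In this paper we attain the optimal bound for whole sequences, up to any fixed error, in polynomial time. We know of no earlier polynomial-time method with this guarantee for hidden Markov models.

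Several ingredients have precedents. Merging and thinning weighted lists along a tree occurs in sequential Monte Carlo (Lindsten *et al.* 2017) and in Bhattacharyya *et al.* (2026). Our thinning is a smoothed form of threshold sampling (Duffield, Lund, & Thorup 2005). Using a smooth window to control Hellinger distance follows Raz (2008) and Kindler *et al.* (2008). The main new step is a random order of generation, with $O(\log L)$ rounds, that keeps the marginals of blocks stable at all scales at once. It is related to the pinning lemma (Montanari 2008; Raghavendra & Tan 2012) and to exponential random shifts (Miller, Peng, & Xu 2013).

We first isolate the two properties of hidden Markov models that we need and state the theorem. We then describe the order of generation and the lists, analyse them, and turn them into a sampler. Finally we treat other types of models and the comparison of libraries.

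### Hidden Markov models

Consider a hidden Markov model with $n$ states and rational parameters, which reaches its end-state with probability one. Silent states and arbitrary cycles are allowed. We truncate its output to $L$ symbols, padding shorter outputs with a special symbol. This gives a distribution $P$ on $\Sigma^L$. By further constant padding we assume $L=2^K$ with $K\ge2$. For $S\subseteq[L]$, we write $x_S$ for the restriction of $x$ to $S$, and $P(x_S)$ for its probability.

The first property we need is that a *marginal query*, asking for $P(x_S)$, can be answered exactly in polynomial time. One eliminates the silent states and runs the forward algorithm, summing over the symbols outside $S$.

For the second, take an interval $B\subseteq[L]$ and view $P$ as a matrix with rows indexed by $x_B$ and columns by the remaining symbols. The *interval rank* of $P$ is the largest rank of such a matrix. The inside and outside of $B$ are independent given the states at its two boundaries. Hence a model with $n$ states has interval rank at most $n^2$.

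For distributions $p,q$ we write
$$d(p,q)=\tfrac12\sum|p-q|,\qquad \operatorname{aff}(p,q)=\sum\sqrt{pq},\qquad h(p,q)^2=1-\operatorname{aff}(p,q).$$
These are the total variation distance, the affinity and the squared Hellinger distance. We use the standard inequalities $h^2\le d\le\sqrt2\,h$. By Cauchy–Schwarz, taking marginals can only increase the affinity. Applying $|\ln t|\le|t-1|/\sqrt t$ with $t=\sqrt{p/q}$ gives
$$\sum_{pq>0}\sqrt{pq}\,\ln^2(p/q)\le 8\,h(p,q)^2. \tag{1}$$

### Co-emission probability with a shared seed

The shared seed is a table of independent random bits, addressed by strings. We show later how to replace it by a short seed. Put $J(d)=(1-d)/(1+d)$.

**Theorem 1** *There is an algorithm with parameters $\Sigma$, $L=2^K$, $k$ and rational $\varepsilon,\eta\in(0,1]$ that, given the shared table and marginal queries to a rational distribution $P$ on $\Sigma^L$, returns a sequence $X_P$ and a positive integer $I_P$ with the following properties.*

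1. *$X_P$ has distribution exactly $P$.*
2. *Let $P$ and $Q$ have interval rank at most $k$, and put $d=d(P,Q)$ and $h=h(P,Q)$. For runs with the same parameters and table,*
$$J(d)-\varepsilon E-\eta\;\le\;\Pr[X_P=X_Q,\ I_P=I_Q]\;\le\;\Pr[I_P=I_Q]\;\le\;J(d)+\eta,$$
*where $E=\min\{h,\;9\sqrt K\,d\ln(e/d)\}\le1$, with $E=0$ if $d=0$.*
3. *The expected number of queries and bit operations is $2^{O(\sqrt K/\varepsilon)}$ times a polynomial in $k$, $L$, $|\Sigma|$, $1/\eta$ and the bit lengths of the parameters and query answers.*

For hidden Markov models with at most $n$ states we take $k=n^2$. The factor $2^{O(\sqrt K/\varepsilon)}$ is at most $L\cdot2^{O(1/\varepsilon^2)}$, so the degree of the running time does not depend on $\varepsilon$. The time is still polynomial for $\varepsilon=1/(9\sqrt K)$. That choice gives
$$\Pr[X_P\ne X_Q]\le 2d+d\ln(e/d)+\eta,$$
which is nearly linear in $d$ and independent of the length. The algorithm sees only marginals, so equivalent models with different architectures always return the same output.

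The algorithm keeps weighted lists of partial sequences for blocks of positions. It repeatedly joins neighbouring lists and thins the result. Thinning depends on the probability of a block's contents, so it separates two runs slightly whenever their block marginals differ.

The difficulty is that one small difference between the models can appear in every block, as when a slightly biased bit is copied $L$ times. We therefore generate the positions in rounds, in an order that on average charges such a difference only a constant number of times per scale.

### Ordering the positions

Arrange the positions as the leaves of a complete binary tree. A *block* is the interval of leaves below an internal node, so there are $K$ levels of blocks. Give each block $B$ an independent exponential variable $g_B$ of mean one, and give position $i$ the *priority*
$$G_i=\sum_{B\ni i}g_B.$$
Let $U$ be independent and uniform on $[0,1)$, and put
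$$S_r=\{i: G_i\ge U+4K-r\},\qquad S_{r,B}=S_{r-1}\cup(S_r\cap B).$$

Since $\mathbb E\,e^{g_B/2}=2$, Markov's inequality and a union bound give
$$\Pr[\max_iG_i\ge4K]\le(4/e^2)^K<0.3.$$
We redraw until $\max_iG_i<4K$. With $R=4K+1$ we then have
$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_R=[L].$$
We call this chain the *schedule*. It does not depend on the model. It can be drawn in expected polynomial time by revealing digits until all comparisons are decided.

**Proposition 1** *Let $F$ be a function on subsets of $[L]$, nondecreasing under inclusion, with $F(\emptyset)=0$. Then*
$$\mathbb E\sum_{r=1}^R\sum_B\big(F(S_{r,B})-F(S_{r-1})\big)\le3K\,F([L]).$$

*Proof.* First omit the redrawing and let $r$ range over all integers. Fix one level of blocks, and order the positions by decreasing priority, breaking ties by index.

Let $i$ lie in the block $B$ of this level. Let $A_i$ be the set of positions of $B$ that precede $i$, and let $O(\sigma)$ be the set of positions outside $B$ with priority at least $\sigma$. Define
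$$\Delta_i(\sigma)=F\big(O(\sigma)\cup A_i\cup\{i\}\big)-F\big(O(\sigma)\cup A_i\big)\ge0.$$
Changing $g_B$ shifts all priorities in $B$ equally and changes no others. Thus the function $\Delta_i$ does not depend on $g_B$.

Almost surely there are no ties between different blocks of the level. Adding all positions in order therefore gives
$$\sum_i\Delta_i(G_i)=F([L]).$$

Let $G_i+Y_i$ be the first point of $U+\mathbb Z$ above $G_i$. Add the positions of $S_{r,B}\setminus S_{r-1}$ to $S_{r-1}$ in order. This shows that the level contributes $\sum_i\Delta_i(G_i+Y_i)$ to the sum in the proposition. Each $Y_i$ is uniform on $(0,1]$ and independent of the exponential variables.

Condition on all exponential variables except $g_B$, and write $G_i=c+g_B$. For $y\ge0$,
$$\int_0^\infty\Delta_i(c+g+y)\,e^{-g}\,dg\le e^{y}\int_0^\infty\Delta_i(c+g)\,e^{-g}\,dg.$$
Averaging over $y$ shows that the level contributes at most $(e-1)F([L])$ in expectation.

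There are $K$ levels. All terms are nonnegative, so redrawing multiplies the expectation by at most $1/0.7$. Finally $(e-1)/0.7<3$. $\square$

### Labels and lists

We use the parameters
$$a=\lceil128\sqrt K/\varepsilon\rceil,\qquad\gamma=\eta/24,\qquad\tau=2^{-b},\qquad\Lambda=\max\{|\Sigma|,\,2^{2a+b+2}\},$$
where $b$ is the least integer with $RL\sqrt{k\tau}\le\gamma$.

Thinning spreads an item of weight $s$ over several sampling rates $2^{-j}$, in proportions that vary slowly with $s$. Let $\ell$ be the piecewise linear logarithm, defined by $\ell(2^m(1+t))=m+t$ for integers $m$ and $0\le t<1$. For $j\in\mathbb Z$ put
$$\alpha_j(s)=\max\{0,\ a-|j+\ell(s)+a+b+1|\},\qquad \varphi_j(s)=\frac{\alpha_j(s)^2}{\sum_i\alpha_i(s)^2}.$$
Thus $\varphi(s)$ is a distribution supported on at most $2a$ integers.

**Proposition 2** *If $\varphi_j(s)>0$, then $2^{-2a-b-1}<s2^j<\tau$. Moreover, for all $s,s'>0$,*
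$$1-\operatorname{aff}\big(\varphi(s),\varphi(s')\big)\le\frac8{a^2}\ln^2(s/s').$$

*Proof.* The first statement follows from $\ell(s)\le\log_2s<\ell(s)+1$.

If $t$ is the fractional part of $\ell(s)$, then
$$\|\alpha\|_2^2=\sum_{m=0}^{a-1}\big((m+t)^2+(m+1-t)^2\big)\ge2\sum_{m=0}^{a-1}(m+\tfrac12)^2\ge a^3/2.$$
As a function of $\ell$, the vector $\alpha$ is piecewise linear with speed $\sqrt{2a}$. The unit vector $\sqrt\varphi=\alpha/\|\alpha\|_2$ therefore has speed at most $2/a$. Also $|\ell(s)-\ell(s')|\le2|\ln(s/s')|$. The claim follows because $1-\operatorname{aff}$ is half the squared distance between the two unit vectors. $\square$

Fix a schedule. The construction consists of *stages*, each with a set of *labels*. A label $y$ spells a partial sequence $x(y)$ and owns a set of independent coins from the shared table. It is *present* if all its coins show heads, and we write $\pi(y)$ for the probability of this. Labels and coins do not depend on the model.

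The model determines a finitely supported distribution $p$ on the labels of each stage. The *weight* of $y$ is $w(y)=p(y)/\pi(y)$. The *list* of the stage consists of the present labels with $p(y)>0$, so its expected total weight is one.

**Thinning.** To thin a stage, replace each label $y$ by the labels $(y,j)$ for $j\in\mathbb Z$. Each spells $x(y)$ and owns the coins of $y$, together with one new coin that shows heads with probability $\pi_j=\min\{1,2^{-j}\}$. Set
$$p(y,j)=p(y)\,\varphi_j(w(y)).$$
The address of the new coin consists of the round, the place of the thinning within the round, and $(y,j)$. Thinning leaves the distribution of the spelled sequence unchanged.

We now define distributions $p_0,\dots,p_R$ such that under $p_r$ the spelled sequence has the marginal distribution of $P$ on $S_r$. The distribution $p_0$ is concentrated on an empty label with no coins.

In round $r$, let $T=S_r\setminus S_{r-1}$. For each partial sequence $v$ on $S_{r-1}$ with $P(v)>0$, let $\mu$ be the conditional distribution of $x_T$ given $v$. We build stages for $\mu$ from the leaves of the tree upwards.

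**Leaf stage.** For a position in $T$, the labels are the symbols, with their marginal distribution under $\mu$. For any other position there is one empty label. These labels own no coins.

**Join stage.** Suppose the two children of a block $B$ have distributions $p'$ and $p''$. The labels of $B$ are the pairs $(y',y'')$, which own the coins of both parts. If the parts spell $x'$ and $x''$, set
$$p(y',y'')=\mu(x'x'')\,p'(y'\mid x')\,p''(y''\mid x'').$$
Then thin this stage. The spelled sequence has the marginal distribution of $\mu$ on $T\cap B$. We denote the resulting distribution at the root by $p^v$.

**Extension stage.** Form pairs $(y,y')$ of a label from the end of round $r-1$ and a root label from round $r$. A pair owns the coins of both parts and has probability $p_{r-1}(y)\,p^{x(y)}(y')$. Thin this stage to obtain $p_r$.

The lists can be computed without enumerating all labels. In round $r$ we build the tree only for the sequences spelled by the current list. At each join or extension we examine the pairs formed from the lists concerned, and call these pairs *candidates*. For a candidate of positive weight, thinning reads at most $2a$ coins.

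### The distance between labelled models

We show that attaching labels hardly increases the distance between two distributions. No rank assumption is needed for this. Let $p_R$ and $q_R$ be the final label distributions of $P$ and $Q$, and let $D$ be the expectation of $d(p_R,q_R)$ over the schedule.

**Proposition 3** *With $d$ and $E$ as in Theorem 1, we have $d\le D\le d+\varepsilon E/2$.*

*Proof.* The lower bound holds because a label determines its sequence.

For the upper bound, fix the schedule and a sequence $x$ with $P(x)Q(x)>0$. Put $z(S)=\ln\big(P(x_S)/Q(x_S)\big)$ and
$$V(x)=\sum_{r=1}^R\Big(z(S_r)^2+\sum_B\big(z(S_{r,B})-z(S_{r-1})\big)^2\Big).$$

*The labels of one sequence.* Follow the stages corresponding to $x$, taking $v=x_{S_{r-1}}$ in round $r$. At each stage, let $\kappa$ and $\kappa'$ be the two label distributions conditioned on spelling the relevant part of $x$. Call $1-\operatorname{aff}(\kappa,\kappa')$ the *loss* of the stage.

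The loss is zero at the leaves and at the start. At a join or an extension the conditional distributions are products. Affinities then multiply, so the loss is at most the sum of the two incoming losses.

Consider a thinning, and let $\delta$ be the logarithm of the ratio of the two probabilities of the spelled sequence. For a block $B$ in round $r$ we have $\delta=z(S_{r,B})-z(S_{r-1})$, and after an extension we have $\delta=z(S_r)$. As $\pi(y)$ is the same for both models, the logarithm of the ratio of the two weights of $y$ is $\delta+\ln(\kappa(y)/\kappa'(y))$. By Proposition 2 and (1), thinning increases the loss by at most
$$\frac8{a^2}\sum_y\sqrt{\kappa\kappa'}\,\Big(\delta+\ln\frac{\kappa}{\kappa'}\Big)^2\le\frac{16}{a^2}\,\delta^2+\frac{128}{a^2}\big(1-\operatorname{aff}(\kappa,\kappa')\big).$$

The stages corresponding to $x$ form a tree, with at most $K+R\le6K$ thinnings on any path. Since $(1+128/a^2)^{6K}\le2$, the final loss is at most $32V(x)/a^2$. The final conditional distributions are therefore at total variation distance at most $8\sqrt{V(x)}/a$.

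Write $m(x)=\min\{P(x),Q(x)\}$. Coupling first the sequences and then their labels gives
$$D\le d+\frac8a\,\mathbb E\sum_xm(x)\sqrt{V(x)}. \tag{2}$$

*The bound in terms of $h$.* Let $F(S)$ be the squared Hellinger distance between the marginals on $S$. Inequality (1) gives
$$\sum_x\sqrt{P(x)Q(x)}\,z(S)^2\le8F(S).$$
For $S\subseteq S'$, apply (1) to the conditional distributions of $x_{S'}$ given $x_S$, and sum with weights $\sqrt{P(x_S)Q(x_S)}$. This gives
$$\sum_x\sqrt{P(x)Q(x)}\,\big(z(S')-z(S)\big)^2\le8\big(F(S')-F(S)\big).$$
Since $m\le\sqrt{PQ}$, Proposition 1 yields
$$\mathbb E\sum_xm(x)V(x)\le8(R+3K)h^2\le64Kh^2. \tag{3}$$
By (2) and Cauchy–Schwarz, $D-d\le64\sqrt K\,h/a\le\varepsilon h/2$.

*The bound in terms of $d$.* We may assume $d>0$. Draw $x$ from $(P+Q)/2$, independently of the schedule, and put
$$u(S)=\frac{P(x_S)-Q(x_S)}{P(x_S)+Q(x_S)}.$$
Then $u(S)$ is the conditional expectation of $u([L])$ given $x_S$, and $\mathbb E|u([L])|=d$.

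For $0<\lambda\le1/4$, let $f(u)=u^2$ when $|u|\le2\lambda$, and $f(u)=4\lambda|u|-4\lambda^2$ otherwise. This function is convex, so $F_\lambda(S)=\mathbb Ef(u(S))$ is nondecreasing. Also $F_\lambda(\emptyset)=0$ and $F_\lambda([L])\le4\lambda d$. For all $u,u'$,
$$f(u')-f(u)-f'(u)(u'-u)\ge\mathbf 1\{|u|\le\lambda\}\min\{(u'-u)^2,\lambda^2\}.$$
For $u=u(S)$ and $u'=u(S')$ with $S\subseteq S'$, the linear term has mean zero. Proposition 1 therefore shows that
$$\sum_{r,B}\mathbf 1\{|u(S_{r-1})|\le\lambda\}\,\min\big\{(u(S_{r,B})-u(S_{r-1}))^2,\ \lambda^2\big\}$$
has expectation at most $12K\lambda d$. It is thus less than $\lambda^2$, except with probability at most $12Kd/\lambda$.

By Doob's maximal inequality, $\max_r|u(S_r)|\le\lambda/\sqrt R$, except with probability at most $\sqrt R\,d/\lambda\le2Kd/\lambda$.

When both bounds hold, all values of $u$ involved lie in $[-\frac12,\frac12]$. On that interval $z=2\operatorname{artanh}u$ is $\frac83$-Lipschitz, so $V\le\frac{64}9\cdot2\lambda^2\le16\lambda^2$. Since $m\le(P+Q)/2$, taking $t=4\lambda$ gives
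$$\mathbb E\sum_xm(x)\,\mathbf 1\{\sqrt{V(x)}>t\}\le56Kd/t\qquad(0<t\le1).$$

Now use $\sqrt V\le\min\{\sqrt V,1\}+V$. Integrate the tail bound over $[d,1]$ for the first term, and apply (3) with $h^2\le d$ for the second. We get
$$\mathbb E\sum_xm(x)\sqrt{V(x)}\le d+56Kd\ln(1/d)+64Kd\le65Kd\ln(e/d).$$
By (2), $D-d\le\frac92\,\varepsilon\sqrt K\,d\ln(e/d)$. $\square$

### The size and weight of the lists

The final list has expected total weight one, but this alone would allow it to be empty almost always. The interval rank rules that out.

**Proposition 4** *For every schedule, the expected number of candidates is at most $RL\Lambda^3$. If $P$ has interval rank at most $k$, the total weight $W$ of the final list satisfies $\mathbb E|W-1|\le\gamma$.*

*Proof.* By Proposition 2, a candidate of weight $s$ contributes on average at most
$$\sum_{j:\varphi_j(s)>0}2^{-j}\le s\Lambda$$
labels to the thinned list. Thus every thinned list, and every leaf list, has expected size at most $\Lambda$. The two children of a block use different coins, as do different rounds. A round therefore has at most $\Lambda(L-1)\Lambda^2+\Lambda^2\le L\Lambda^3$ candidates on average.

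The total weight that thinning leaves of a candidate of weight $s$ has mean $s$. Only the coins with $j>0$ are random, so its variance is at most
$$\sum_{j>0}2^j\big(s\varphi_j(s)\big)^2\le\tau s. \tag{4}$$
Different candidates of a stage are thinned independently.

Fix a round and a partial sequence $v$, with conditional distribution $\mu$. At a node $B$ of the tree, write $x$ for the symbols on $T\cap B$ and $o$ for those on $T\setminus B$. Sums below are over values of positive marginal probability.

The matrix $\mu(x,o)$ arises from the matrix of $P$ at $B$ by selecting and summing rows and columns, and scaling. It therefore has rank at most $k$. By Cauchy–Schwarz, the matrix $\mu(x,o)/\sqrt{\mu(x)\mu(o)}$ has operator norm at most one. Summing its squared singular values gives
$$\sum_{x,o}\frac{\mu(x,o)^2}{\mu(x)\mu(o)}\le k. \tag{5}$$

For a list at $B$, let $Z(x)$ be the total weight of its labels spelling $x$, divided by $\mu(x)$. Then $Z(x)\ge0$ and $\mathbb EZ(x)=1$. Define the *error* of the list as
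$$\mathbb E\sum_o\Big|\sum_x\mu(x,o)\big(Z(x)-1\big)\Big|.$$
It is zero at a leaf.

At a join we have $Z(x'x'')=Z'(x')Z''(x'')$, with $Z'$ and $Z''$ independent. Write $Z'Z''-1=(Z'-1)Z''+(Z''-1)$. The first term contributes at most
$$\mathbb E\sum_{o,x''}Z''(x'')\,\Big|\sum_{x'}\mu(x',x'',o)\big(Z'(x')-1\big)\Big|.$$
By independence this is the error of the left child. By the triangle inequality, the second term contributes at most the error of the right child.

Thinning changes $\sum_x\mu(x,o)Z(x)$ by an amount of mean zero. By (4), its second moment is at most $\tau\sum_x\mu(x,o)^2/\mu(x)$. By Cauchy–Schwarz and (5), the error increases by at most
$$\sum_o\sqrt{\mu(o)}\,\Big(\tau\sum_x\frac{\mu(x,o)^2}{\mu(x)\mu(o)}\Big)^{1/2}\le\sqrt{k\tau}.$$

There are $L-1$ blocks, and at the root $o$ is empty. So the total weight $W^v$ of the root list satisfies $\mathbb E|W^v-1|\le(L-1)\sqrt{k\tau}$.

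Extension changes the total weight of the current list from $\sum_yw(y)$ to $\sum_yw(y)W^{x(y)}$. The new coins are independent of that list, so the expected absolute change is at most $(L-1)\sqrt{k\tau}$. By (4), the following thinning adds at most $\sqrt\tau$. Summing over the rounds gives $\mathbb E|W-1|\le RL\sqrt{k\tau}\le\gamma$. $\square$

### Generating a sequence

The algorithm performs trials until one succeeds. Each trial uses a separate part of the table and a fresh schedule. A shared fair coin decides which of two kinds it is.

**Ordinary trial.** Compute the lists. Abandon the trial if the number of candidates exceeds $RL\Lambda^3/\gamma$, or if $W>2$. Otherwise read a uniform number $U_y\in[0,1]$ from the table for each label $y$ in the final list, and say that $y$ *fires* if $U_y<\gamma w(y)$. If exactly one label fires, the trial succeeds with that label.

For $y$ in the final list, let $\theta(y)=0$ if the trial is abandoned. Otherwise let
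$$\theta(y)=\prod_{y'\ne y}\big(1-\gamma w(y')\big),$$
with the product taken over the list. This is the probability that no other label fires.

**Repair trial.** Draw $y$ from $p_R$, by drawing its sequence through marginal queries and then its integers $j$ stage by stage. Force the coins owned by $y$ to show heads, leaving all other coins random. Compute $\theta(y)$ as in an ordinary trial, with the same rules for abandoning the computation. Succeed with $y$ with probability $\gamma(1-\theta(y))$.

Planting a sample in this way is familiar from conditional sequential Monte Carlo (Andrieu, Doucet, & Holenstein 2010). Here it restores exactly the probability that ordinary trials lose.

The algorithm returns the number $I_P$ of the first successful trial, and the sequence $X_P$ spelled by its label.

*Proof of Theorem 1.* Fix a schedule, and let $\bar\theta(y)$ be the expectation of $\theta(y)$ given that $y$ is present. An ordinary trial succeeds with $y$ with probability
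$$\pi(y)\,\gamma w(y)\,\bar\theta(y)=\gamma\,p_R(y)\,\bar\theta(y).$$
A repair trial does so with probability $\gamma\,p_R(y)(1-\bar\theta(y))$. Hence each trial outputs $x$ with probability exactly $\gamma P(x)/2$. This proves part 1.

For part 2, let $\zeta_P=\mathbb E\sum_yp_R(y)(1-\bar\theta(y))$, averaged over the schedule. In a trial that is not abandoned, $\theta(y)\ge1-2\gamma$. Therefore
$$\zeta_P\le2\gamma+\mathbb E\big[W\,\mathbf 1\{W>2\}\big]+2\Pr[\text{too many candidates}]\le6\gamma.$$
The last step uses Proposition 4, Markov's inequality, and $W\le2|W-1|$ for $W>2$. The same bound holds for $\zeta_Q$.

Let $\gamma c$ be the probability that both runs succeed with the same label in an ordinary trial. Given the lists, a common label $y$ achieves this with probability between
$$\gamma\min\{w_P(y),w_Q(y)\}\,\big(\theta_P(y)+\theta_Q(y)-1\big)\quad\text{and}\quad\gamma\min\{w_P(y),w_Q(y)\}.$$
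The presence of a label is the same event in both runs. So the sum of these minima over the common labels has expectation $\mathbb E\sum_y\min\{p_R(y),q_R(y)\}=1-D$. It follows that
$$1-D-12\gamma\le c\le1-D.$$

Let $\gamma c'/2$ be the probability that both runs succeed in a given trial of random kind. In an ordinary trial they succeed with different labels with probability at most $4\gamma^2$. In a repair trial both succeed with probability at most $\gamma\zeta_P$. Hence
$$c\le c'\le\min\{1,\ 1-D+10\gamma\}.$$

At least one run succeeds in a given trial with probability $\gamma(2-c')/2$. Considering the first such trial gives
$$\Pr[I_P=I_Q]=\frac{c'}{2-c'},\qquad\Pr[X_P=X_Q,\ I_P=I_Q]\ge\frac c{2-c'}\ge\frac c{2-c}.$$
The function $t/(2-t)$ is increasing and 2-Lipschitz on $[0,1]$, and equals $J(d)$ at $t=1-d$. Proposition 3 and $24\gamma=\eta$ now give part 2.

For part 3, the expected number of trials is $2/\gamma$. Each examines at most $RL\Lambda^3/\gamma$ candidates, where
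$$\Lambda=O\big(|\Sigma|+4^akR^2L^2/\gamma^2\big).$$
All weights are rational. A join multiplies two weights by a ratio of marginals, and an extension multiplies two weights. A thinning multiplies the bit length of a weight by at most a constant and adds $O(a+b)$. These operations are nested to depth $O(\log L)$, so all weights, labels and addresses have polynomial length. Each random choice takes expected polynomial time, and the stated bound follows. $\square$

### Extensions to other types of models

The proof never uses nonnegativity of the transition weights. It applies equally to any distribution on $\Sigma^L$ given by a weighted automaton with $n$ states and rational weights of either sign. Marginals are again matrix products, and the interval rank is at most $n^2$.

To generate an untruncated sequence from a hidden Markov model, draw $X_P$ and then draw the rest from its conditional distribution. Truncation cannot increase $d$ or $h$. The lower bound on co-emission therefore holds for the full distributions, after subtracting the probability that the first model emits at least $L$ symbols.

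The table can be replaced by a seed of polynomial length, for fixed $\varepsilon$. Stop the algorithm after $t$ steps, where $t$ is $1/\eta$ times the bound on its expected running time. Two runs then read at most $2t$ bits, at addresses of length at most $t$. A $2t$-wise independent hash function gives these bits the same joint distribution as the table does. The joint distribution of any two outputs changes by at most $2\eta$ in total variation, so in this version part 1 holds only up to that error.

### Measures on hidden Markov models

The integer $I_P$ is a fingerprint of a model. The probability that two fingerprints coincide is a similarity measure. It equals one for equivalent models and is within $\varepsilon+\eta$ of $J(d)$. In the following statements all models obey a common size bound, distances refer to the first $L$ symbols, and the models are chosen independently of the seed.

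**Corollary 1** *Fix $\xi\in(0,1)$. Using a shared seed, each of $m$ hidden Markov models can be mapped separately to $O(\xi^{-2}\log(m/\delta))$ bits such that, with probability at least $1-\delta$, every pairwise total variation distance is recovered within $\xi$ from the two bit strings. The expected time per model is polynomial in the size bound, $L$ and $\log(m/\delta)$.*

*Proof.* Take rational $\varepsilon=\eta\le\xi/8$. Assign a shared random bit to each positive integer, and store the bit assigned to $I_P$. The bits of two models agree with probability $(1+\Pr[I_P=I_Q])/2$.

Repeat this independently the stated number of times. By Hoeffding's inequality and a union bound, all the probabilities $\Pr[I_P=I_Q]$ are estimated within $\xi/4$. All values $J(d)$ are then estimated within $\xi/2$. Clip the estimates to $[0,1]$ and apply $J$, which is its own inverse and is 2-Lipschitz there. $\square$

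**Corollary 2** *Fix $0<d_1<d_2<1$ and $\rho>\ln J(d_1)/\ln J(d_2)$. A library of $m$ hidden Markov models can be indexed so that, whenever a query model has a library model within distance $d_1$, one within distance $d_2$ is returned with probability at least $2/3$. Indexing takes expected time $m^{1+\rho}$ and a query takes expected time $m^\rho$, up to factors polynomial in the size bound, $L$ and $\log m$.*

*Proof.* We use the following result of Indyk and Motwani (1998). Suppose a random hash function makes near pairs collide with probability at least $c_1$, and far pairs with probability at most $c_2<c_1$. Put $\rho_0=\ln c_1/\ln c_2$. Then, if a near point exists, a point that is not far can be found with constant probability using $O(m^{\rho_0}\log m)$ hash evaluations and distance tests. Building the index takes $m$ times as many evaluations.

Choose $d'\in(d_1,d_2)$ close to $d_2$. Call a pair near if its distance is at most $d_1$, and far if it exceeds $d'$. By Theorem 1, the fingerprint has $c_1=J(d_1)-\varepsilon-\eta$ and $c_2=J(d')+\eta$. For small fixed $\varepsilon$ and $\eta$ we have $\rho_0<\rho$.

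For the distance tests, use Corollary 1 with $\xi=(d_2-d')/2$, and accept estimates of at most $(d'+d_2)/2$. This accepts all models within $d'$ and none beyond $d_2$. A constant number of repetitions gives the stated success probability. $\square$

### Discussion

With a shared seed, co-emission measures total variation rather than concentration, and it can be realised in polynomial time one model at a time. Since $\ln J(d_1)/\ln J(d_2)<1$, it also permits library search in time sublinear in the number of models.

The result has three limitations. The polynomial and its constants are large, and we have not implemented the algorithm. The running time is polynomial in $1/\eta$ but exponential in $1/\varepsilon$. For very small distances, our bound on disagreement exceeds the optimal $2d/(1+d)$ by a factor of order $\ln(1/d)$, in addition to $\eta$. We do not know whether the last two limitations can be removed.
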